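# Strict pseudo-contractive mappings in Banach spaces: fixed points and iterative methods under the Browder–Petryshyn inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $k$-strict pseudo-contractive self-mappings of closed convex subsets of Banach spaces, defined by the original norm inequality of Browder and Petryshyn. For every $k<1$, such a mapping of a bounded set has a fixed point if the space has the super fixed point property, in particular if it is uniformly convex or uniformly smooth. We construct an explicit method whose residual after $N$ evaluations is $O(1/N)$ in every Banach space, provided the domain is bounded or a fixed point exists. Under the same proviso it converges strongly in uniformly smooth spaces. In contrast, for every $k\in(0,1)$ there is a space $\ell_p^d$, $2<p<\infty$, in which Mann's method and its anchored modification can be unbounded, whichever constant Mann parameter is prescribed.

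*Key Words:* Strict pseudo-contractive mapping, fixed point, mean value iteration, strong convergence, Banach space.

*Mathematics Subject Classification:* 47H09, 47H10, 65J15.

## 1. Introduction

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. For $T:C\to C$ we write $A=I-T$ and $Fix(T)=A^{-1}(0)$. Following Browder and Petryshyn [3], we call $T$ *$k$-strict pseudo-contractive*, where $0\le k<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|Ax-Ay\|^2\quad\text{for all }x,y\in C.\tag{1.1}$$

In a Hilbert space, (1.1) says that $kI+(1-k)T$ is nonexpansive. There it is also the same as

$$\langle Ax-Ay,\,j(x-y)\rangle\ge\frac{1-k}{2}\|Ax-Ay\|^2\quad\text{for all }x,y\in C,\tag{1.2}$$

where $j$ is the normalized duality mapping.

In Hilbert spaces, Browder and Petryshyn proved that fixed points exist on bounded sets and that Mann's method

$$x_{n+1}=\beta x_n+(1-\beta)Tx_n\tag{1.3}$$

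converges weakly for $k<\beta<1$. Marino and Xu [7] allowed variable parameters, and asked whether their theorem holds in uniformly convex spaces with a Fréchet differentiable norm. Yao, Liou and Kang [19] obtained strong convergence in Hilbert spaces, both for a projection method and for

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nTx_n.\tag{1.4}$$

Here $f$ is a contraction, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n$ stays in a compact subset of $(k,1)$. They single out the last term of (1.1) as the likely reason why this theory lags behind the nonexpansive one. Their proofs remove that term by Hilbert space identities.

Work in Banach spaces has mostly taken (1.2) as the definition. Then $A$ is accretive and the results of [9, 13] apply. In 2-uniformly smooth spaces an average of $I$ and $T$ is again nonexpansive [16, 20].

For (1.1), the reduction to nonexpansive mappings depends on the norm; see [1, Remark 4.1]. It works if

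$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-c\,t(1-t)\|x-y\|^2$$

holds for some $c>k$. This covers $L^p$ when $1<p\le2$ and $k<p-1$, but no $k>0$ when $p>2$. We know of no earlier existence theorem under (1.1) that covers all $k<1$, even in $L^p$.

This paper examines what the last term of (1.1) obstructs when it cannot be removed. We prove three results.

1. For every $k<1$, fixed points exist on bounded sets in every space with the super fixed point property (Theorem 3.1 and Corollary 3.1). This includes all uniformly convex and all uniformly smooth spaces. By the recent preprint [11], it includes all superreflexive spaces.

2. If $C$ is bounded or $Fix(T)\ne\emptyset$, an explicit mean value method has residual $O(1/N)$ after $N$ evaluations of $T$ in every Banach space, and converges strongly in uniformly smooth spaces (Theorem 3.2). The order $1/N$ is known for nonexpansive mappings [14]. No deterministic method improves it, even for nonexpansive mappings of Hilbert spaces [12].

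3. For every $k\in(0,1)$, both (1.3) and (1.4) can be unbounded in a finite-dimensional space that is uniformly convex and uniformly smooth (Theorem 3.3). Hence the question of Marino and Xu has a negative answer when the definition (1.1) is kept. The Hilbert space example of Chidume and Mutangadura [4] concerns the limiting case $k=1$.

## 2. Preliminaries

A Banach space has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. We say that $X$ has the *super fixed point property* if every Banach space finitely representable in $X$ has the fixed point property.

Uniformly nonsquare spaces have the fixed point property [5], and uniform nonsquareness passes to finitely representable spaces. These spaces therefore have the super fixed point property. They include the uniformly convex and the uniformly smooth spaces. The theorem of [11] states that every reflexive space has the fixed point property, so it gives the super fixed point property for all superreflexive spaces. We use [11] for this purpose only.

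If the norm is uniformly Gâteaux differentiable, then $j$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets. Moreover,

$$\|x\|^2+2\langle y,j(x)\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle.\tag{2.1}$$

For $L\ge1$, let $\mathcal P_L(C)$ be the class of $L$-Lipschitz mappings $T:C\to C$ that satisfy (1.1) with $k=1$. If $T$ is $k$-strict pseudo-contractive, then

$$\|Tx-Ty\|\le\|x-y\|+\sqrt k\,(\|x-y\|+\|Tx-Ty\|).$$

So $T\in\mathcal P_L(C)$ with $L=(1+\sqrt k)/(1-\sqrt k)$. We prove the positive results for all of $\mathcal P_L(C)$.

Put $\rho(x)=\|Ax\|$. This function is $(1+L)$-Lipschitz. A sequence $\{z_n\}\subset C$ with $\rho(z_n)\to0$ is an *approximate fixed point sequence*.

**Lemma 2.1.** *Let $a,w\in X$ satisfy $\|a-w\|^2\le\|a\|^2+\|w\|^2$. Then, for every $\lambda>0$,*

$$\|a\|\le L_\lambda\|a+\lambda w\|,\qquad\text{where } L_\lambda=\min\{4,\,1+2/\lambda\}.$$

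*Proof.* Put $v=a+\lambda w$. We first show that

$$\lambda\|w\|\le(1+2\lambda)\|v\|.\tag{2.2}$$

This is clear if $(1+\lambda)\|w\|\le\|v\|$. Otherwise, since $a-w=v-(1+\lambda)w$,

$$\big((1+\lambda)\|w\|-\|v\|\big)^2\le\|a-w\|^2\le(\|v\|+\lambda\|w\|)^2+\|w\|^2.$$

Expanding gives $\lambda\|w\|^2\le(1+2\lambda)\|v\|\|w\|$, which proves (2.2). Hence $\|a\|\le(2+2\lambda)\|v\|$.

The hypothesis is symmetric in $a$ and $w$. Applying (2.2) to $v/\lambda=w+a/\lambda$ yields $\|a\|\le(1+2/\lambda)\|v\|$. At least one of the two constants is at most $4$. ∎

Although $A$ need not be accretive, this bound suffices for the classical continuation argument based on the resolvent identity.

**Lemma 2.2.** *Let $T\in\mathcal P_L(C)$. For every $\lambda>0$ and $x\in C$ there is a unique $J_\lambda x\in C$ with $J_\lambda x+\lambda AJ_\lambda x=x$. For $x,y\in C$,*

$$\|J_\lambda x-J_\lambda y\|\le L_\lambda\|x-y\|,\qquad \|x-J_\lambda x\|=\lambda\rho(J_\lambda x)\le4\lambda\rho(x).\tag{2.3}$$

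*Proof.* Lemma 2.1 gives

$$\|z-z'\|\le L_\lambda\|(z+\lambda Az)-(z'+\lambda Az')\|\quad\text{for } z,z'\in C.$$

This proves uniqueness and the first estimate. Taking $z=J_\lambda x$ and $z'=x$ proves the second.

If $\lambda\le1/(2L)$, then $z\mapsto(x+\lambda Tz)/(1+\lambda)$ is a $\frac12$-contraction of $C$, and its fixed point is $J_\lambda x$. If $J_\mu$ exists on $C$, then $z\mapsto J_\mu(\frac78x+\frac18z)$ is a $\frac12$-contraction of $C$. Its fixed point satisfies $z+\frac87\mu Az=x$. Repeating this step reaches every $\lambda>0$. ∎

Our method will use the decreasing weights

$$\pi_i=(i+1)^{-3/2}-(i+2)^{-3/2},\qquad i\ge0,$$

whose sum is $1$.

**Lemma 2.3.** *For all integers $h,n\ge1$,*

$$\sum_{i\ge0}i\pi_i<2,\qquad \sum_{i=h}^{2h-1}\pi_i\ge\frac1{7h^{3/2}},\qquad \sum_{i=0}^{n-1}\frac{\pi_i}{n-i}\le\frac1n\Big(1+\frac6n\Big).$$

*Proof.* We have $\zeta(3/2)<8/3$, and the first sum equals $\zeta(3/2)-1$. The second sum is

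$$(h+1)^{-3/2}-(2h+1)^{-3/2}\ge\big(1-(2/3)^{3/2}\big)(2h)^{-3/2}\ge h^{-3/2}/7.$$

For the third, write

$$\frac1{n-i}=\frac1n+\frac i{n^2}+\frac{i^2}{n^2(n-i)}.$$

Since $i^2\pi_i\le\frac32i^{-1/2}$ for $i\ge1$, Young's inequality gives

$$\sum_{i=1}^{n-1}\frac{i^2\pi_i}{n-i}\le\frac32\sum_{i=1}^{n-1}\Big(\frac13i^{-3/2}+\frac23(n-i)^{-3/2}\Big)<4.$$

Together with the first estimate, this proves the third. ∎

The last lemma is needed for the counterexample. It provides a cone whose chords nearly attain their maximum norm only in coordinates that move comparatively slowly.

**Lemma 2.4.** *For every $\eta>0$ there are a finite set $\Omega$, positive integers $\nu_l$ and positive numbers $a_l$ $(l\in\Omega)$, and $\Lambda\in(1,2]$, with the following property. Put*

$$c(s)=(a_le^{\mathrm i\nu_ls})_{l\in\Omega}\in\mathbb C^\Omega,\qquad \Gamma=\{t\,c(s):t\ge0,\ s\in\mathbb R\}.$$

*Then, for $z\in\Gamma-\Gamma$ and $l\in\Omega$,*

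$$\Lambda^{1/2}|z_l|^2\ge\|z\|_\infty^2\quad\Longrightarrow\quad \nu_l|z_l|\le\eta\max_{l'}\nu_{l'}|z_{l'}|.\tag{2.4}$$

*Proof.* Choose in turn an integer $h\ge1$, a number $\Lambda\in(1,2]$ and an integer $m\ge1$ such that

$$2^{h-1}\ge\eta^{-2},\qquad 4^{h+1}(\Lambda^2-1)\le\tfrac12,\qquad 5\Lambda^{-m/2}\le\eta.$$

Let $\Omega=\{0,\dots,m+h\}\cup\{*\}$, and set

$$\nu_l=2^l,\quad a_l^2=4^{-l}\Lambda^{-|l-m|}\quad(l\ne*),\qquad \nu_*=2^m+1,\quad a_*=a_m/4.$$

Let $z=t\,c(s)-t'c(s')\ne0$. Put $P=(t-t')^2$, $Q=4tt'$, $\phi=(s-s')/2$ and $G(\nu)=(P+Q\sin^2\nu\phi)^{1/2}$. Then $|z_l|=a_lG(\nu_l)$ and $G(\nu\pm\nu')\le G(\nu)+G(\nu')$.

For $l\ne*$ put $b_l=4^{-l}G(2^l)^2$, so that $|z_l|^2=\Lambda^{-|l-m|}b_l$. A direct computation gives

$$b_{l-1}-b_l=4^{-l}\big(3P+4Q\sin^4(2^{l-1}\phi)\big).$$

Consequently $\{b_l\}$ is nonincreasing, and

$$b_l-b_{l+1}\le4(b_{l-1}-b_l).\tag{2.5}$$

Suppose that $l$ satisfies the premise of (2.4). Since $a_m\le a_0$, we have $|z_*|\le(|z_m|+|z_0|)/4\le\|z\|_\infty/2$. So $l\ne*$. Also $l\le m$, because otherwise $|z_l|^2\le\Lambda^{-1}|z_m|^2$.

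If $1\le l\le m$, comparison with $|z_{l-1}|$ gives $b_{l-1}\le\Lambda^2b_l$. By (2.5),

$$b_l-b_{l+h}\le4^{h+1}(\Lambda^2-1)b_l\le b_l/2.$$

Therefore

$$\nu_{l+h}^2|z_{l+h}|^2\ge\tfrac12(4/\Lambda)^h\nu_l^2|z_l|^2\ge\eta^{-2}\nu_l^2|z_l|^2.$$

If $l=0$, then

$$\nu_0|z_0|\le\Lambda^{-m/2}\big(G(2^m)+G(2^m+1)\big)\le\Lambda^{-m/2}\big(\nu_m|z_m|+4\nu_*|z_*|\big).$$

In both cases (2.4) follows. ∎

## 3. Main Results

### 3.1. Fixed points of strict pseudo-contractive mappings

The Lipschitz bounds $L_\lambda$ tend to $1$ as $\lambda\to\infty$. We use this to assemble the resolvents into one nonexpansive mapping on a larger space. Wiśnicki [18] earlier used ultrapower methods to transfer the super fixed point property to asymptotically nonexpansive mappings.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N=\{1,2,\dots\}$.

**Theorem 3.1.** *Let $X$ have the super fixed point property. Let $T\in\mathcal P_L(C)$ have a bounded approximate fixed point sequence $\{z_n\}$. Then the function $g(x)=\lim_{n,\mathcal U}\|x-z_n\|$ attains its infimum over $C$ at a fixed point of $T$.*

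*Proof.* The function $g$ is convex and 1-Lipschitz, and $g(x)\ge\|x\|-\sup_n\|z_n\|$. By (2.3), $\|J_\lambda x-z_n\|\le L_\lambda\|x-z_n\|+4\lambda\rho(z_n)$. Thus

$$g(J_\lambda x)\le L_\lambda\, g(x).\tag{3.1}$$

Let $E_m$ be the space of bounded $X$-valued functions of $(n_1,n_2,\dots)\in\mathbb N^{\mathbb N}$ that depend only on $n_1,\dots,n_m$. Put $E=\bigcup_mE_m$. For a bounded real function $\varphi$ of $n_1,\dots,n_m$, define

$$\operatorname{Lim}\varphi=\lim_{n_1,\mathcal U}\ \lim_{n_2,\mathcal U}\cdots\lim_{n_m,\mathcal U}\varphi,$$

where the limit in $n_m$ is taken first. The value does not change if $m$ is increased.

Give $E$ the seminorm $\|\xi\|_Y=\operatorname{Lim}\|\xi\|$, and let $Y$ be the completion of the associated normed space. The image of each $E_m$ is an ultrapower of $X$, and these images increase to a dense subspace of $Y$. Hence $Y$ is finitely representable in $X$, and so has the fixed point property. The constant functions form an isometric copy of $X$. The shift

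$$(\sigma\xi)(n_1,n_2,\dots)=\xi(n_2,n_3,\dots)$$

extends to a linear isometry of $Y$.

Let $K_0$ be the set of $C$-valued $\xi\in E$ with $\operatorname{Lim}g(\xi)=\inf_Cg$. It is convex and bounded in $Y$. It is nonempty, since it contains any minimizing sequence for $g$, regarded as a function of $n_1$. Define

$$(R\xi)(n_1,n_2,\dots)=J_{n_1}\big(\xi(n_2,n_3,\dots)\big).$$

By (3.1), $R\xi$ is a bounded function and $R(K_0)\subset K_0$. Also

$$\|R\xi-R\xi'\|_Y\le\operatorname{Lim}\,(1+2/n_1)\|\sigma\xi-\sigma\xi'\|=\|\xi-\xi'\|_Y.$$

So $R$ extends to a nonexpansive self-mapping of the closure $K$ of $K_0$ in $Y$. Let $\xi^*\in K$ be a fixed point of $R$.

We claim that $\sigma\xi^*=\xi^*$. For $\xi\in K_0$, the value of $R^2\xi-\sigma R\xi$ at $(n_1,n_2,\dots)$ is $J_{n_1}y-y$, where $y=J_{n_2}(\xi(n_3,\dots))$. By (2.3), its norm is at most

$$4n_1\rho(y)=\frac{4n_1}{n_2}\|\xi(n_3,\dots)-y\|\le c_\xi\frac{n_1}{n_2},$$

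with $c_\xi$ independent of the indices. Since $n_2\to\infty$ before $n_1$, we get $R^2\xi=\sigma R\xi$ in $Y$. By continuity this identity holds on $K$, and the claim follows.

Next we show that $\xi^*$ is a constant. Given $\varepsilon>0$, choose $m$ and $\xi\in K_0\cap E_m$ with $\|\xi-\xi^*\|_Y<\varepsilon$. By the claim,

$$2\varepsilon>\|\xi-\sigma^m\xi\|_Y=\lim_{n_1,\mathcal U}\cdots\lim_{n_m,\mathcal U}\|\xi(n_1,\dots,n_m)-\xi\|_Y.$$

Here each value $\xi(n_1,\dots,n_m)\in C$ is regarded as a constant function. Some such value is therefore within $3\varepsilon$ of $\xi^*$. Since $C$ is complete, $\xi^*$ is a constant $q\in C$.

The equation $Rq=q$ means that $\lim_{n,\mathcal U}\|J_nq-q\|=0$. Since $AJ_nq=(q-J_nq)/n$ and $A$ is continuous, $Aq=0$. Finally, $\xi\mapsto\operatorname{Lim}g(\xi)$ is 1-Lipschitz, so $g(q)=\inf_Cg$. ∎

**Corollary 3.1.** *Let $C$ be bounded and let $T:C\to C$ satisfy (1.1) with $k<1$. Then $\inf_C\|x-Tx\|=0$. If $X$ has the super fixed point property, then $Fix(T)\ne\emptyset$.*

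*Proof.* For $u\in C$ we have $\rho(J_nu)\le\operatorname{diam}C/n$. Apply Theorem 3.1. ∎

We next identify the limit that our method will select. Given Theorem 3.1, the argument follows Reich [13], Takahashi and Ueda [17], and Shioji and Takahashi [15], with an extra error of order $1/\lambda$.

**Proposition 3.1.** *Let $X$ have the super fixed point property and a uniformly Gâteaux differentiable norm. Let $T\in\mathcal P_L(C)$ with $Fix(T)\ne\emptyset$. Then, for each $u\in C$, the strong limit $Qu=\lim_{\lambda\to\infty}J_\lambda u$ exists. It is the unique fixed point satisfying*

$$\langle u-Qu,\,j(q-Qu)\rangle\le0\quad\text{for all }q\in Fix(T).\tag{3.2}$$

*The mapping $Q$ is nonexpansive. Every bounded approximate fixed point sequence $\{x_n\}$ satisfies*

$$\limsup_{n\to\infty}\langle u-Qu,\,j(x_n-Qu)\rangle\le0.\tag{3.3}$$

*Proof.* Put $y_\lambda=J_\lambda u$. These points are bounded by (2.3), because $J_\lambda$ fixes every point of $Fix(T)$. From (1.1) with $k=1$ and (2.1),

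$$\langle Ay-Ax,\,j(y-x)\rangle\ge-\tfrac12\|Ay-Ax\|^2.$$

Take $y=y_\lambda$ and $x=x_n$, and multiply by $\lambda$. Since $\lambda Ay_\lambda=u-y_\lambda$ and $Ax_n\to0$, we obtain

$$\limsup_{n\to\infty}\langle u-y_\lambda,\,j(x_n-y_\lambda)\rangle\le\frac{\|u-y_\lambda\|^2}{2\lambda}.\tag{3.4}$$

In particular, (3.4) applies to a constant sequence in $Fix(T)$.

Let $\lambda_n\to\infty$ and $z_n=y_{\lambda_n}$. This is a bounded approximate fixed point sequence. Let $q^*$ be the fixed point given by Theorem 3.1. For $0<t<1$, (2.1) gives

$$\|z_n-q^*-t(u-q^*)\|^2\le\|z_n-q^*\|^2-2t\langle u-q^*,\,j(z_n-q^*-t(u-q^*))\rangle.$$

Take the limit along $\mathcal U$, use the minimality of $q^*$, divide by $t$, and let $t\to0$. This yields $\lim_{n,\mathcal U}\langle u-q^*,j(z_n-q^*)\rangle\le0$. On the other hand, (3.4) gives

$$\|z_n-q^*\|^2\le\langle u-q^*,\,j(z_n-q^*)\rangle+O(1/\lambda_n).$$

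Thus a subsequence of $\{z_n\}$ converges to $q^*$. By (3.4), $q^*$ satisfies (3.2).

Suppose that $q_1,q_2\in Fix(T)$ satisfy (3.2) for $u_1,u_2$ respectively. Adding the two inequalities gives

$$\|q_1-q_2\|^2\le\langle u_1-u_2,\,j(q_1-q_2)\rangle.$$

This proves uniqueness, hence convergence of the whole path, and also that $Q$ is nonexpansive. To obtain (3.3), let $\lambda\to\infty$ in (3.4) and use the uniform continuity of $j$. ∎

### 3.2. A mean value method for strict pseudo-contractive mappings

The method has two parts. The first replaces $T$ by an explicit mapping $S$ for which the extra term has a small coefficient. The second absorbs that term by averaging over the past.

Put $\lambda_i=(8/7)^i/(2L)$. For an integer $m\ge1$, define mappings $V_i:C\to C$ recursively. To compute $V_ix$, start from $z_0=x$, perform $m$ steps of

$$z_{s+1}=\frac{x+\lambda_0Tz_s}{1+\lambda_0}\quad(i=0),\qquad\quad z_{s+1}=V_{i-1}\Big(\frac78x+\frac18z_s\Big)\quad(i\ge1),$$

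and set $V_ix=z_m$. This takes $m^{i+1}$ evaluations of $T$.

**Lemma 3.1.** *Let $L\ge1$ and $0<\kappa<1$. There are $i$ and $m$, depending only on $L$ and $\kappa$, with the following property. For every $T\in\mathcal P_L(C)$, the mapping $S=V_i$ has $Fix(S)=Fix(T)$ and satisfies*

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\big(\|x-Sx\|^2+\|y-Sy\|^2\big),\tag{3.5}$$

$$\|x-Tx\|\le2(L+2)\|x-Sx\|\tag{3.6}$$

*for all $x,y\in C$.*

*Proof.* We prove the following by induction on $i$. For every $\delta>0$ there is $m_0(L,i,\delta)$ such that, for all $m\ge m_0$,

$$\|V_ix-J_{\lambda_i}x\|\le\delta\rho(x),\tag{3.7}$$

$$\|V_ix-V_iy\|^2\le\|x-y\|^2+e_i(x)+e_i(y),\quad\text{where } e_i(x)=2\lambda_i\rho(J_{\lambda_i}x)^2+\delta\rho(x)^2.\tag{3.8}$$

Below, $c_1,c_2,\dots$ depend only on $L$ and $i$. Primes denote the corresponding objects for $y$. Put

$$z^*=J_{\lambda_i}x,\qquad d_s=\|z_s-z^*\|,\qquad F_s=\|z_s-z_s'\|^2-\|x-y\|^2.$$

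Then $F_0=0$. By (2.3), $d_0\le4\lambda_i\rho(x)$ and $\rho(z^*)\le4\rho(x)$.

Let $i=0$. Then $d_s\le2^{-s}d_0$, which gives (3.7) for large $m$. It also gives

$$\rho(z_s)^2\le\rho(z^*)^2+c_12^{-s}\rho(x)^2.$$

Put $t=\lambda_0/(1+\lambda_0)\le\frac12$. Convexity of the squared norm and (1.1) imply

$$F_{s+1}\le t\big(F_s+2\rho(z_s)^2+2\rho(z_s')^2\big).$$

We have $\sum_{s<m}t^{m-s}\le\lambda_0$ and $\sum_{s<m}t^{m-s}2^{-s}\le m2^{-m}$. So (3.8) holds for large $m$.

Now let $i\ge1$, and use the assertion for $i-1$ with a tolerance $\delta'\le1$. Put $v_s=\frac78x+\frac18z_s$. Since $z^*=J_{\lambda_{i-1}}(\frac78x+\frac18z^*)$, we have

$$\|J_{\lambda_{i-1}}v_s-z^*\|\le d_s/2,\qquad \rho(v_s)\le c_2(\rho(x)+d_s).$$

Therefore $d_{s+1}\le d_s/2+c_2\delta'(\rho(x)+d_s)$. If $c_2\delta'\le\frac14$, it follows that

$$d_s\le c_3\big((3/4)^s+\delta'\big)\rho(x).$$

Combining these estimates with the Lipschitz continuity of $\rho$ gives

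$$e_{i-1}(v_s)\le2\lambda_{i-1}\rho(z^*)^2+c_4\big((3/4)^s+\delta'\big)\rho(x)^2.$$

Convexity and (3.8) for $i-1$ yield

$$F_{s+1}\le\tfrac18F_s+e_{i-1}(v_s)+e_{i-1}(v_s').$$

We have $\sum_{s<m}8^{s+1-m}\le\frac87$ and $\sum_{s<m}8^{s+1-m}(3/4)^s\le m(3/4)^{m-1}$. Taking first $\delta'$ small and then $m$ large proves (3.7) and (3.8) for $i$.

Finally, choose $i$ with $\lambda=\lambda_i\ge16/\kappa$. Take $\delta=\kappa/(8(L+2)^2)$ and $m\ge m_0(L,i,\delta)$. We have

$$\rho(x)\le\rho(J_\lambda x)+(1+L)\|x-J_\lambda x\|\le(L+2)\|x-J_\lambda x\|.$$

By (3.7), $\|Sx-J_\lambda x\|\le\frac12\|x-J_\lambda x\|$. Hence $\|x-J_\lambda x\|\le2\|x-Sx\|$, which proves (3.6). It also shows that

$$e_i(x)\le\big(8/\lambda+4\delta(L+2)^2\big)\|x-Sx\|^2\le\kappa\|x-Sx\|^2,$$

which proves (3.5). The fixed point sets agree by (3.6) and (3.7). ∎

**Algorithm 3.1.** *Let $T\in\mathcal P_L(C)$, and let $S$ be given by Lemma 3.1 with $\kappa=10^{-4}$. Let $f:C\to C$ be a contraction with coefficient $\alpha\in[0,1)$. Fix an integer $b\ge9/(1-\alpha)$ and put $\alpha_n=\min\{1,b/n\}$. Choose $x_1\in C$, set $x_n=x_1$ for $n\le0$, and define*

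$$y_n=\sum_{i\ge0}\pi_i\,Sx_{n-i},\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\qquad n\ge1.\tag{3.9}$$

Each $y_n$ is a convex combination of $Sx_1,\dots,Sx_n$. A step needs one new value of $S$, so its number of evaluations of $T$ depends only on $L$.

The scheme combines Mann's mean values [6] with Moudafi's viscosity term [10]. The choice of $\alpha_n$ follows [14]. Recursive bounds on the distances between all pairs of iterates are used for nonexpansive mappings in [2].

**Theorem 3.2.** *Let $X$ be any Banach space and $T\in\mathcal P_L(C)$. Assume that $C$ is bounded or $Fix(T)\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 3.1.*

(a) *The set $\{x_n,Sx_n,f(x_n):n\ge1\}$ has finite diameter $D$, and*

$$\|x_n-Tx_n\|\le\frac{40\,b\,(L+2)\,D}{n}\quad\text{for all } n\ge1.$$

*For every $q\in Fix(T)$ we have $D\le2e^{b/100}\max\{\|x_1-q\|,\ \|f(q)-q\|/(1-\alpha)\}$.*

(b) *Suppose also that $X$ is uniformly smooth or, more generally, that it has the super fixed point property and a uniformly Gâteaux differentiable norm. Then $\{x_n\}$ converges strongly to the unique $x^*\in Fix(T)$ satisfying*

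$$\langle f(x^*)-x^*,\,j(q-x^*)\rangle\le0\quad\text{for all }q\in Fix(T).$$

*Proof.* Put $r_n=\|x_n-Sx_n\|$, $\varphi(h)=h+\sqrt h$ and $\psi(h)=\varphi(h)+1/(14h)$.

**Step 1. The residual estimate.** Fix $N$. Let $D_N$ be the diameter of $\{x_n,Sx_n,f(x_n):n\le N\}$, and put $M=2bD_N$. We show by induction that, for $1\le n\le N$ and all integers $h\ge1$,

$$\|x_n-x_{n-h}\|\le\frac{M\varphi(h)}n,\qquad r_n\le\frac{10M}n.\tag{3.10}$$

This is clear for $n\le2b$. Let $2b\le n<N$, and assume (3.10) up to $n$. We first deduce that

$$\|Sx_s-Sx_{s-h}\|\le\frac{M\psi(h)}s\qquad(1\le s\le n,\ h\ge1).\tag{3.11}$$

If $h>s/2$, the right side is at least $D_N$. Otherwise $r_{s-h}\le20M/s$, and (3.5) bounds the square of the left side by

$$(M/s)^2\big(\varphi(h)^2+500\kappa\big)\le(M/s)^2\psi(h)^2.$$

The first inequality of (3.10) at $n+1$ is trivial when $h>n/2$. So let $h\le n/2$. Put $\Delta_s=Sx_s-Sx_{s-h}$, which vanishes for $s\le1$. Regroup $y_n-y_{n-h}=\sum_{i<n}\pi_i\Delta_{n-i}$ as

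$$\sum_{i<h}\pi_{i+h}(\Delta_{n-i}+\Delta_{n-i-h})+\sum_{i<h}(\pi_i-\pi_{i+h})\Delta_{n-i}+\sum_{2h\le i<n}\pi_i\Delta_{n-i}.$$

All the coefficients are nonnegative. Each pair in the first sum telescopes to $Sx_{n-i}-Sx_{n-i-2h}$, whose norm is at most $M\psi(2h)/(n-i)$. This bound is smaller than the sum of the two separate bounds from (3.11) by at least

$$\frac{M(2\psi(h)-\psi(2h))}{n-i}\ge\frac{M\sqrt h}{2n}.$$

By Lemma 2.3, the total saving is at least $M/(14hn)$. It cancels the leading loss incurred in passing from $\varphi$ to $\psi$. Indeed, by Lemma 2.3 and $6\psi\le7\varphi$,

$$\|y_n-y_{n-h}\|\le\frac Mn\Big[\psi(h)\Big(1+\frac6n\Big)-\frac1{14h}\Big]\le\frac{M\varphi(h)}n\Big(1+\frac7n\Big).$$

From (3.9),

$$\begin{aligned}x_{n+1}-x_{n+1-h}={}&\alpha_n\big(f(x_n)-f(x_{n-h})\big)+(1-\alpha_n)(y_n-y_{n-h})\\&+(\alpha_n-\alpha_{n-h})\big(f(x_{n-h})-y_{n-h}\big).\end{aligned}$$

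Since $n-h\ge n/2\ge b$, the last term has norm at most $2bhD_N/n^2\le M\varphi(h)/n^2$. Hence

$$\|x_{n+1}-x_{n+1-h}\|\le\frac{M\varphi(h)}n\Big(1-\frac{(1-\alpha)b}n+\frac8n\Big)\le\frac{M\varphi(h)}{n+1}.$$

For the second inequality of (3.10), write

$$x_{n+1}-Sx_{n+1}=\alpha_n(f(x_n)-y_n)+(y_n-Sx_n)+(Sx_n-Sx_{n+1}).$$

The first term has norm at most $M/(2n)$. The second has norm at most $6M/n$, by (3.11), the bound $\psi(i)\le3i$ and Lemma 2.3. The third has norm at most $2M/n+(r_n+r_{n+1})/100$, by (3.5) and the estimate just proved for $h=1$. Thus $0.99\,r_{n+1}\le8.6M/n$. Since $n\ge18$, this gives $r_{n+1}\le10M/(n+1)$.

The induction is complete. Taking $n=N$, we obtain

$$r_N\le D_N\min\{1,\,20b/N\}\quad\text{for all }N\ge1.\tag{3.12}$$

**Step 2. Boundedness.** If $C$ is bounded, then $D\le\operatorname{diam}C$. Suppose that $q\in Fix(T)$, and put

$$R_0=\max\Big\{\|x_1-q\|,\frac{\|f(q)-q\|}{1-\alpha}\Big\},\qquad R_n=\max\{R_{n-1},\|x_n-q\|,\|Sx_n-q\|\}.$$

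The mapping $f$ leaves $\{x\in C:\|x-q\|\le R_n\}$ invariant. Hence $D_n\le2R_n$ and $\|x_{n+1}-q\|\le R_n$. By (3.5) and (3.12),

$$R_n^2\le R_{n-1}^2+\kappa r_n^2\le R_{n-1}^2+\varepsilon_nR_n^2,\qquad\text{where }\varepsilon_n=4\kappa\min\{1,20b/n\}^2.$$

Here $\varepsilon_n\le4\kappa$ and $\sum_n\varepsilon_n\le160\kappa b$. Therefore

$$R_n\le R_0\prod_{s\ge1}(1-\varepsilon_s)^{-1/2}\le e^{b/100}R_0.$$

Together with (3.12) and (3.6), this proves (a).

**Step 3. Strong convergence.** Under the assumptions of (b), part (a) and Theorem 3.1 give $Fix(T)\ne\emptyset$. Let $Q$ be as in Proposition 3.1, and let $x^*$ be the fixed point of the contraction $Q\circ f$. By (3.2), $x^*$ is the unique solution of the stated variational inequality.

Put $a_n=\|x_n-x^*\|^2$. By (2.1), convexity and (3.5),

$$a_{n+1}\le\alpha\alpha_na_n+(1-\alpha_n)\sum_{i\ge0}\pi_ia_{n-i}+\alpha_n\eta_n,\tag{3.13}$$

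where

$$\eta_n=2\langle f(x^*)-x^*,\,j(x_{n+1}-x^*)\rangle+\frac{\kappa}{\alpha_n}\sum_{i\ge0}\pi_ir_{n-i}^2.$$

Splitting the last sum at $i=n/2$ shows that it is $O(n^{-3/2})$. By (3.3), it follows that $\limsup_n\eta_n\le0$.

Let $\varepsilon>0$. Choose $n_0\ge b$ such that $\eta_n\le(1-\alpha)\varepsilon$ for $n\ge n_0$. Choose $H>0$ such that $a_s\le\varepsilon+H/\sqrt s$ for $1\le s\le n_0$.

Suppose that this bound holds for $1\le s\le n$, where $n\ge n_0$. The Cauchy–Schwarz inequality and Lemma 2.3 give

$$\sum_{i\ge0}\pi_ia_{n-i}\le\varepsilon+\frac H{\sqrt n}\Big(1+\frac6n\Big)^{1/2}+\frac H{(n+1)^{3/2}}\le\varepsilon+\frac H{\sqrt n}\Big(1+\frac4n\Big).$$

Then (3.13) yields

$$a_{n+1}\le\varepsilon+\frac H{\sqrt n}\Big(1-\frac5n\Big)\le\varepsilon+\frac H{\sqrt{n+1}}.$$

By induction, $\limsup_na_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. ∎

A constant $f$ gives the following special case.

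**Corollary 3.2.** *Let $T:C\to C$ satisfy (1.1) with $k<1$ and $Fix(T)\ne\emptyset$, and put $L=(1+\sqrt k)/(1-\sqrt k)$. Run Algorithm 3.1 with $f\equiv u=x_1$ and $b=9$. Then*

$$\|x_n-Tx_n\|\le\frac{800(L+2)}n\operatorname{dist}(u,Fix(T)).$$

*If $X$ is uniformly smooth, then $x_n\to Qu$ strongly.*

### 3.3. Divergence of Mann's method and its modification

We now show that (1.3) and (1.4) cannot take the place of Algorithm 3.1, however small $k>0$ is.

**Theorem 3.3.** *For every $k\in(0,1)$ there are $d\in\mathbb N$ and $p_0\in(2,\infty)$ with the following property. For every $\beta\in[0,1)$ there are a mapping $T:\mathbb R^d\to\mathbb R^d$ and a point $x_1$ such that:*

(a) *$T$ satisfies (1.1) in $\ell_p^d$ for every $p\in[p_0,\infty]$, and $Fix(T)=\{0\}$;*

(b) *whenever $\alpha_n\in[0,1)$ and $\alpha_n\to0$, the sequence*

$$x_{n+1}=(1-\alpha_n)\big(\beta x_n+(1-\beta)Tx_n\big)\tag{3.14}$$

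*satisfies $\|x_n\|\to\infty$.*

*Proof.* We define the mapping on a cone and then extend it. Take the objects of Lemma 2.4 with $\eta^2=k/8$. Fix $\omega>0$ so small that $1+\omega^2\nu_l^2\le\Lambda^{1/2}$ for all $l$. These choices depend only on $k$.

Put $\gamma=1-\beta$. On $\mathbb C^\Omega$, let $U$ and $B$ be the diagonal operators with entries

$$e^{\mathrm i\gamma\omega\nu_l}\qquad\text{and}\qquad\tau_l=1+\frac{e^{\mathrm i\gamma\omega\nu_l}-1}{\gamma},$$

respectively. Then $\beta I+\gamma B=U$ and $Uc(s)=c(s+\gamma\omega)$. Moreover,

$$|\tau_l|^2=1+\beta|1-\tau_l|^2,\qquad \omega\nu_l/2\le|1-\tau_l|\le\omega\nu_l.$$

Let $z\in\Gamma-\Gamma$. If the premise of (2.4) fails at $l$, then $|\tau_lz_l|^2\le\Lambda^{1/2}|z_l|^2\le\|z\|_\infty^2$. If it holds, then

$$|\tau_lz_l|^2\le\|z\|_\infty^2+\eta^2\omega^2\max_{l'}\nu_{l'}^2|z_{l'}|^2\le\|z\|_\infty^2+4\eta^2\|z-Bz\|_\infty^2.$$

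Hence

$$\|Bz\|_\infty^2\le\|z\|_\infty^2+\frac k2\|z-Bz\|_\infty^2.$$

Write $\mathcal N(a,w)=(\|a\|_\infty^2+k\|w\|_\infty^2)^{1/2}$. Since $\|z-Bz\|_\infty\ge\frac\omega2\|z\|_\infty$, we obtain

$$\|Bz\|_\infty\le\theta\,\mathcal N(z,z-Bz),\qquad\text{where }\theta^2=\frac{1+k\omega^2/8}{1+k\omega^2/4}<1.$$

Choose $\varepsilon\in(0,1)$ such that $\theta'=(\theta+2\varepsilon)/(1-\varepsilon)<1$, and put $B'=B+\varepsilon U$. Since $U$ is an isometry, the triangle inequality gives

$$\|B'z\|_\infty\le(\theta+2\varepsilon)\,\mathcal N(z,z-B'z)\quad\text{for }z\in\Gamma-\Gamma.$$

Take a real-linear mapping $W:\mathbb C^\Omega\to\mathbb R^d$ with

$$(1-\varepsilon)\|z\|_\infty\le\|Wz\|_\infty\le\|z\|_\infty.$$

For its coordinates one may use $\operatorname{Re}(e^{2\pi\mathrm is/s_0}z_l)$, where $l\in\Omega$, $1\le s\le s_0$ and $s_0$ is large. The numbers $\varepsilon$, $\theta'$ and $d$ depend only on $k$.

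Define

$$\Phi\big(Wz,\,W(z-B'z)\big)=WB'z\quad\text{for }z\in\Gamma.$$

This mapping is $\theta'$-Lipschitz from a subset of $(\mathbb R^d\times\mathbb R^d,\mathcal N)$ into $\ell_\infty^d$. By McShane's theorem [8], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applying this to each coordinate, we extend $\Phi$ to $\mathbb R^d\times\mathbb R^d$.

For each $x\in\mathbb R^d$, the mapping $y\mapsto\Phi(x,x-y)$ is a contraction of $\ell_\infty^d$. Let $Tx$ be its fixed point. Then $Tx=\Phi(x,Ax)$, and so

$$\|Tx-Ty\|_\infty\le\theta'\,\mathcal N(x-y,Ax-Ay)\quad\text{for all }x,y\in\mathbb R^d.\tag{3.15}$$

By uniqueness of that fixed point, $TWz=WB'z$ for $z\in\Gamma$. In particular $T0=0$, and (3.15) excludes any other fixed point.

Choose $p_0>2$ with $d^{1/p_0}\theta'\le1$. Since $\|\cdot\|_\infty\le\|\cdot\|_p\le d^{1/p}\|\cdot\|_\infty$, inequality (3.15) implies (1.1) in $\ell_p^d$ for all $p\ge p_0$. This proves (a).

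Finally, take $x_1=Wc(0)$. We have $\beta I+\gamma B'=(1+\gamma\varepsilon)U$, and $\Gamma$ is a cone invariant under $U$. By induction,

$$x_{n+1}=(1+\gamma\varepsilon)^n\Big(\prod_{s=1}^n(1-\alpha_s)\Big)Wc(n\gamma\omega).$$

The vectors $Wc(s)$ are bounded away from zero, and the scalar factor tends to infinity. This proves (b). ∎

**Corollary 3.3.** *For every $k\in(0,1)$ there is a finite-dimensional, uniformly convex and uniformly smooth space in which the convergence theorems for (1.3) in [7] and for (1.4) in [19] fail for mappings satisfying (1.1).*

*Proof.* Take $\ell_{p_0}^d$ and $\beta\in(k,1)$. With $\alpha_n=0$, (3.14) is (1.3). With $\alpha_n=1/(n+n_0)$ and $n_0$ large, it is (1.4) with $f\equiv0$, $\beta_n=(1-\alpha_n)\beta$ and $\gamma_n=(1-\alpha_n)(1-\beta)$. These parameters satisfy all the conditions of [19]. ∎

**Remark 3.1.** Fix $p\in[p_0,\infty)$. For $\beta$ close to $1$, the operator $A=I-T$ of Theorem 3.3 is not accretive in $\ell_p^d$. Otherwise the standard inequality $\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+(p-1)\|y\|^2$ would give

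$$\|x-\gamma Ax\|^2\le\big(1+(p-1)(1+L)^2\gamma^2\big)\|x\|^2.$$

For small $\gamma$, this contradicts the growth $(1+\gamma\varepsilon)^n$ of the Mann sequence. Thus Theorems 3.1 and 3.2 cover mappings that do not satisfy (1.2) for any $k\le1$, and for which no $(1-t)I+tT$ with $0<t\le1$ is nonexpansive.

**Remark 3.2.** Algorithm 3.1 stores all earlier values $Sx_n$. The number of evaluations of $T$ in one step is very large, though independent of $n$ and of the space. Only the order in the total number of evaluations is claimed to be optimal. We do not know whether the fixed point assertion of Corollary 3.1 holds in every reflexive space, or whether Mann's method can fail in $L^p$ for every $p>2$ and every $k>0$.
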